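\documentclass[11pt]{scrartcl}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Zad}{Z_{\mathrm{ad}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The matrix-vector complexity of preconditioned fractional optimal control with box constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many products with a positive definite matrix $A$ are needed to solve a linear-quadratic optimal control problem with state equation $A^su=z$ and box constraints. A spectrally equivalent preconditioner is given, all other work is free, and the worst case is taken over all such pairs of matrices. For a small control error $\varepsilon$ and a regularization parameter $\mu\in[\varepsilon^2,1]$ the number is of exact order
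\[
\mu^{-\theta}\ln(1/\varepsilon)+\ln^3(1/\varepsilon),\qquad \theta=\max\Big\{0,\frac12-\frac1{4s}\Big\},
\]
if $0<s<1$, and of exact order $\mu^{-1/4}\ln(1/\varepsilon)$ if $s=1$. The constants depend only on $s$ and on the quality of the preconditioner. In this model a solver that is robust in $\mu$ therefore exists if and only if $s\le1/2$. The upper bound is attained by a deterministic method. The lower bound holds for all adaptive randomized algorithms, already for the constraint $z\ge0$.
\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be a symmetric matrix whose eigenvalues are at least $1$, and let $s\in(0,1]$. Given $\mu>0$ and a desired state $u_d$ with Euclidean norm $|u_d|\le1$, we seek the minimizer $\bar z$ of
\begin{equation}\label{eq:J}
J(z):=\frac12|u-u_d|^2+\frac\mu2|z|^2,
\end{equation}
where $u$ solves the \emph{state equation}
\begin{equation}\label{eq:state}
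A^su=z
\end{equation}
and $z$ obeys the componentwise \emph{control constraints}
\begin{equation}\label{eq:box}
z\in\Zad:=\{z\in\R^n: z_a\le z\le z_b\},\qquad z_a\le0\le z_b .
\end{equation}
Infinite bounds are allowed. Up to scaling, this is the control problem for the spectral fractional Laplacian \cite{AO,DKRS} after a nodal finite element discretization with lumped mass matrix. The case $s=1$ is classical distributed elliptic control.

Dohr, Kahle, Rogovs and Swierczynski \cite{DKRS} solve the fractional problem by three nested loops. An optimization method calls a state solver. The state solver applies the sinc quadrature of \cite{BP} to the Balakrishnan formula
\begin{equation}\label{eq:bala}
A^{-s}=\int_0^\infty(A+\alpha I)^{-1}\,d\nu(\alpha),\qquad d\nu(\alpha):=\frac{\sin(s\pi)}{\pi}\alpha^{-s}\,d\alpha,\quad 0<s<1 .
\end{equation}
Finally, the shifted systems are solved by conjugate gradients. Large shifts share one Krylov space, and small shifts are preconditioned. Put $L:=\ln(1/\varepsilon)$, where $\varepsilon$ is the required accuracy. There are $O(L^2)$ shifts, and each needs $O(L)$ preconditioned steps. With an accelerated projected gradient method as the outer loop, the standard mesh-independent bound is thus $O(\mu^{-1/2}L^4)$ products with $A$. It is natural to ask how much of this is necessary.

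The dependence on $\mu$ has been studied extensively for $s=1$. Without constraints there are preconditioners that are robust in both $\mu$ and the mesh size \cite{PW,SZ,Zul}. Preconditioners for the active set systems of the constrained problem are analyzed in \cite{HS,PST,SU}. To our knowledge, the same robustness has not been obtained for them, and it was not known whether it can be. For the related problem of limited observation it is achieved in \cite{MNN} by using $H^2$-regularity. Unconstrained fractional problems are preconditioned in \cite{SKKS} by functions of a simpler elliptic operator.

Lower bounds are available for a single linear system. Conjugate gradients is optimal among deterministic algorithms \cite{NY}, and up to a constant among randomized ones \cite{DEM}; see also \cite{Chewi,Shamir}. With a spectrally equivalent preconditioner these results give a bound of order $L$ only. The difficulty of combining shifted systems with recycling or preconditioning is discussed in \cite{FRST,SSX}.

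In this article we determine the complexity of \eqref{eq:J}--\eqref{eq:box} when a matrix $P$ with $I\preceq P\preceq A\preceq\gamma P$ is known and $A$ is accessed through products only. For fixed $s$ and $\gamma>1$, small $\varepsilon$ and $\varepsilon^2\le\mu\le1$, the worst-case number of products is of exact order
\[
L^3\quad\text{if } s\le\tfrac12,\qquad
\mu^{-\frac12+\frac1{4s}}L+L^3\quad\text{if }\tfrac12<s<1,\qquad
\mu^{-\frac14}L\quad\text{if }s=1 .
\]
The costs of the optimization and of the fractional power therefore add, whereas nested loops multiply them. For $s\le1/2$ the whole constrained problem needs, up to a constant, as many products as one state solve. For $s>1/2$, including the classical case, no algorithm is robust in $\mu$. This remains true if each product is replaced by an exact solution of the state equation. The constraints are responsible, since without them $O(L^4)$ products suffice for all $s$ and $\mu$ in the above range.

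Two restrictions should be kept in mind. First, only products with $A$ are counted. Our method solves auxiliary constrained problems that involve $P$, and we make no claim about its running time. Second, the hard instances are not finite element matrices. The lower bound concerns every method whose guarantee rests on spectral equivalence alone. It does not concern methods that exploit the entries of $A$ or additional elliptic regularity.

The paper is organized as follows. Section~\ref{sec:model} describes the model and states the main theorem. In Section~\ref{sec:upper} we construct the method. Section~\ref{sec:lower} contains the matching lower bounds.

\section{The computational model and the main result}\label{sec:model}

We write $\preceq$ for the Loewner order, $\norm{x}_M^2:=\ip{Mx}{x}$ for positive definite $M$, and $\norm{\cdot}_F$ for the Frobenius norm. A pair $(A,P)$ of symmetric matrices of any common size is called \emph{admissible} if
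\begin{equation}\label{eq:adm}
I\preceq P\preceq A\preceq\gamma P .
\end{equation}
There is no bound on $\norm A$, which corresponds to asking for mesh independence.

\begin{assumption}\label{ass}
The numbers $s\in(0,1]$ and $\gamma>1$ are fixed. Generic positive constants $c,C$ depend only on them. We assume $0<\varepsilon\le\varepsilon_0$ with a sufficiently small $\varepsilon_0=\varepsilon_0(s,\gamma)$, and $\varepsilon^2\le\mu\le1$.
\end{assumption}

For $\varepsilon=h^2$ this covers the range $h^4\le\mu\le1$. We abbreviate
\[
L:=\ln(1/\varepsilon),\qquad t:=2s,\qquad K:=\mu^{-1/t},\qquad \theta:=\max\Big\{0,\frac12-\frac1{4s}\Big\},
\]
so that $\mu^{-\theta}=K^{(t-1)/2}$ for $t\ge1$.

An \emph{algorithm with $N$ products} knows $s,\gamma,\mu,\varepsilon,P,u_d$ and $\Zad$. It chooses at most $N$ vectors $v$, adaptively and possibly at random, and receives $Av$ for each of them. All other (measurable) computations are exact and free. In particular it may solve systems with $P+\alpha I$, or with any matrix built from $P$ and an active set. The algorithm \emph{solves} an instance if its output $z$ satisfies $|z-\bar z|\le\varepsilon$ with probability at least $1/2$. Let $N(\varepsilon,\mu)$ be the least $N$ for which one algorithm solves all instances with admissible $(A,P)$, $|u_d|\le1$ and $\Zad$ as in \eqref{eq:box}.

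\begin{theorem}[complexity of the control problem]\label{thm:main}
Under Assumption~\ref{ass} there holds
\begin{align*}
c\,(\mu^{-\theta}L+L^3)&\le N(\varepsilon,\mu)\le C\,(\mu^{-\theta}L+L^3)&&\text{if }0<s<1,\\
c\,\mu^{-1/4}L&\le N(\varepsilon,\mu)\le C\,\mu^{-1/4}L&&\text{if }s=1 .
\end{align*}
\end{theorem}

This follows from Theorems~\ref{thm:upper}, \ref{thm:mu} and \ref{thm:eps} below. We record two elementary facts. The gradient of $J$ is
\[
\nabla J(z)=Hz-A^{-s}u_d,\qquad H:=\mu I+A^{-t},
\]
and $\bar z$ is characterized by $\ip{\nabla J(\bar z)}{z-\bar z}\ge0$ for all $z\in\Zad$. The choice $z=0$ gives
\begin{equation}\label{eq:apriori}
\norm{\bar z}_H\le1 .
\end{equation}
Moreover, for $\alpha\ge0$ the Richardson step
\begin{equation}\label{eq:rich}
v\mapsto v+\gamma^{-1}(P+\alpha I)^{-1}\big(z-(A+\alpha I)v\big)
\end{equation}
uses one product and contracts $\norm{v-(A+\alpha I)^{-1}z}_{A+\alpha I}$ with the factor $1-1/\gamma$.

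\section{Upper bounds}\label{sec:upper}

In this section $\Zad$ may be any closed convex set containing $0$. The method is a projected gradient iteration in a metric equivalent to $H$. We first explain how to obtain the gradients and then how to carry out the projections.

\subsection{Evaluation of the gradient}

\begin{lemma}[quadrature]\label{lem:quad}
Let $\sigma\in(0,1)$ and $\ell\in\mathbb N$. There is a function $r(\lambda)=\sum_l\omega_l/(\lambda+\alpha_l)$ with positive weights such that $|r(\lambda)-\lambda^{-\sigma}|\le Ce^{-\ell}$ for all $\lambda\ge1$. It has $\ell$ nodes in $[e^{-C\ell},1]$, with total weight at most $C$. The other nodes are $\alpha_l=e^{l/\ell}$, $1\le l\le\lceil\ell^2/\sigma\rceil$, with $\omega_l\le\alpha_l^{1-\sigma}/\ell$. Here $C$ depends only on $\sigma$.
\end{lemma}

\begin{proof}
The sinc rule with nodes $\alpha_l=e^{l/\ell}$, $l\in\mathbb Z$, and weights $\sin(\sigma\pi)\alpha_l^{1-\sigma}/(\pi\ell)$ has an error of at most $Ce^{-\ell}$, uniformly in $\lambda\ge1$ \cite[Section~3.3]{BP}. Truncating to $-\lceil\ell^2/(1-\sigma)\rceil\le l\le\lceil\ell^2/\sigma\rceil$ removes two geometric tails of size $Ce^{-\ell}$. The remaining terms with $l\le0$ form a positive measure of mass at most $C$ on $[e^{-C\ell},1]$. We replace it by its Gauss rule with $\ell$ nodes. On $[0,1]$ the function $\alpha\mapsto1/(\lambda+\alpha)$ differs from its Taylor polynomial of degree $2\ell-1$ at $1/2$ by at most $3^{-2\ell}$. Hence the replacement changes the sum by at most $C3^{-2\ell}$.
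\end{proof}

We keep the solutions of all shifted systems from one optimization step to the next, as in one-shot methods \cite{HG}.

\begin{lemma}[gradient tracking]\label{lem:track}
Let $\eta\in(0,1)$. Suppose that vectors $z_0=0,z_1,z_2,\dots$ arrive one at a time, and that positive numbers $\delta_k$ satisfy $\norm{z_k-z_{k-1}}_H\le\delta_k$ and $\delta_{k-1}\le2\delta_k$ for $k\ge1$. On receiving $z_k$ one can compute $y_k$ with
\[
\norm{y_k-\nabla J(z_k)}_{H^{-1}}\le\eta\delta_k+C\varepsilon^3(1+\norm{z_k}_H).
\]
The initial cost is $CL^3$ products, or $CL$ if $s=1$. Each step costs $C_\eta W$ products, where $C_\eta$ depends on $s,\gamma,\eta$ and
\[
W:=\begin{cases}L^2&\text{if }s\le1/2,\\ L^2+L\ln^2(2/\mu)&\text{if }1/2<s<1,\\ \ln(2/\mu)&\text{if }s=1.\end{cases}
\]
\end{lemma}

\begin{proof}
Put $\ell:=\lceil5L\rceil$. We first compute $g$ with $|g-A^{-s}u_d|\le C\varepsilon^5$. Starting from zero, $C\ell$ steps of \eqref{eq:rich} give $(A+\alpha I)^{-1}u_d$ with Euclidean error at most $e^{-\ell}/(1+\alpha)$. For $s=1$ we use this with $\alpha=0$. For $s<1$ we use it at the $C\ell^2$ nodes of Lemma~\ref{lem:quad} with $\sigma=s$, noting that $r(1)\le C$.

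Let $s<1$. We construct $\tilde r(\lambda)=\sum_lc_l/(\lambda+\alpha_l)$ with $\alpha_l\ge0$, and numbers $\eta_l\in(0,1]$, such that for all $\lambda\ge1$
\begin{equation}\label{eq:poles}
|\tilde r(\lambda)-\lambda^{-t}|\le C\varepsilon^5,\qquad
\sum_l\frac{\eta_l|c_l|}{\lambda+\alpha_l}\le C_1(\mu+\lambda^{-t}),\qquad
\sum_l\Big(1+\ln\frac1{\eta_l}\Big)\le CW .
\end{equation}
For $t=1$ take $\tilde r(\lambda)=1/\lambda$, and for $t<1$ take Lemma~\ref{lem:quad} with $\sigma=t$. In both cases $\eta_l=1$. For $1<t<2$ take $\sigma=t-1$ and
\[
\tilde r(\lambda):=\frac{r(\lambda)}\lambda=\sum_l\frac{\omega_l}{\alpha_l}\Big(\frac1\lambda-\frac1{\lambda+\alpha_l}\Big).
\]
The $\ell+1$ shifts in $[0,1]$ satisfy $\sum|c_l|\le e^{C\ell}$, and we give them $\eta_l=\mu e^{-C\ell}$. The other shifts satisfy $|c_l|/(\lambda+\alpha_l)\le\alpha_l^{-t}/\ell$. At most $\ell\ln K$ of them lie in $(1,K]$, and these get $\eta_l=\mu$. The rest get $\eta_l=1$ and contribute at most $2K^{-t}=2\mu$ to the second sum. Since $\ln(1/\mu)\le2L$, this proves \eqref{eq:poles}.

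Write $T_l:=A+\alpha_lI$ and $\eta':=\min\{1/4,\eta/(2C_1)\}$, and let $v_l^0:=0$. In step $k$ we start \eqref{eq:rich} for $T_lv=z_k$ at $v_l^{k-1}$ and take enough steps to contract the error with the factor $\eta'\eta_l$. The result is $v_l^k$. By \eqref{eq:poles} this costs $C_\eta W$ products in total. The errors $e_l^k:=v_l^k-T_l^{-1}z_k$ satisfy
\begin{equation}\label{eq:rec}
\norm{e_l^k}_{T_l}\le\eta'\eta_l\big(\norm{e_l^{k-1}}_{T_l}+\norm{z_k-z_{k-1}}_{T_l^{-1}}\big)
\le\eta'\eta_l\sum_{i=1}^k4^{i-k}\norm{z_i-z_{i-1}}_{T_l^{-1}} .
\end{equation}
The Cauchy--Schwarz inequality and \eqref{eq:poles} give
\[
\sum_l\eta_l|c_l|\,\norm{x'}_{T_l^{-1}}\norm x_{T_l^{-1}}\le C_1\norm{x'}_H\norm x_H\qquad\text{for all }x,x' .
\]
Testing $\sum_lc_le_l^k$ with $x$, we conclude that
\[
\Big\lVert\sum_lc_le_l^k\Big\rVert_{H^{-1}}\le C_1\eta'\sum_{i=1}^k4^{i-k}\delta_i\le\eta\delta_k .
\]
We set $y_k:=\mu z_k+\sum_lc_lv_l^k-g$. As $H\succeq\varepsilon^2I$, the errors of $\tilde r$ and $g$ contribute at most $C\varepsilon^3(1+\norm{z_k}_H)$.

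For $s=1$ we track $v^k\approx A^{-1}z_k$ and $p^k\approx A^{-1}v^k$ in the same way, with the factor $\eta':=\eta\mu/10$. Put $\delta_k':=\delta_k/\sqrt\mu$. Estimate \eqref{eq:rec} and $A\succeq I$ yield in turn
\[
|v^k-A^{-1}z_k|\le2\eta'\delta_k',\qquad|v^k-v^{k-1}|\le2\delta_k',\qquad|p^k-A^{-1}v^k|\le4\eta'\delta_k' .
\]
Hence $\norm{p^k-A^{-2}z_k}_{H^{-1}}\le6\eta'\delta_k/\mu\le\eta\delta_k$, and we set $y_k:=\mu z_k+p^k-g$.
\end{proof}

\subsection{A multirate scheme for the projection step}

Throughout this subsection $1<t\le2$. Then $A^{-t}$ and $P^{-t}$ need not be spectrally equivalent, and our metric involves $A$. Let $j$ run from $0$ to $\lfloor\log_2K\rfloor$ if $t<2$, and let $j=0$ be the only index if $t=2$. We define
\begin{gather*}
A_j:=I+2^{-j}(A-I),\qquad P_j:=I+2^{-j}(P-I),\qquad w_j:=2^{-jt},\\
R:=\mu I+K^{1-t}P^{-1},\qquad G_0:=R+\sum_jw_jA_j^{-2}.
\end{gather*}
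Each pair $(A_j,P_j)$ is admissible.

\begin{lemma}\label{lem:metric}
There holds $H\preceq8G_0\preceq CH$.
\end{lemma}

\begin{proof}
We have $K^{1-t}/\lambda\le\max\{\mu,\lambda^{-t}\}$ and $P^{-1}\preceq\gamma A^{-1}$. Hence $K^{1-t}P^{-1}\preceq\gamma H$, which settles $t=2$. For $t<2$, an eigenvalue $\lambda$ of $A$ corresponds to the eigenvalue $\sum_j2^{j(2-t)}(\lambda+2^j-1)^{-2}$ of $\sum_jw_jA_j^{-2}$. Splitting the sum at $2^j=\lambda$ bounds it by $C\lambda^{-t}$. If $\lambda\le K$, the term with $2^j\le\lambda<2^{j+1}$ is at least $\lambda^{-t}/8$. If $\lambda>K$, then $\lambda^{-t}<\mu$.
\end{proof}

A projection in the metric $G_0$ is a classical control problem with one state and one adjoint state for each $j$. We update these pairs by Tseng's forward-backward-forward step \cite{Tseng}, each at its own rate. The idea of evaluating parts of an operator at different rates comes from sliding methods \cite{LO}. Here the rates decrease geometrically in $j$, which avoids a factor $\ln K$.

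\begin{lemma}[inexact projection]\label{lem:inner}
Let $Y\subset\R^n$ be nonempty, closed and convex, let $y\in\R^n$, and set
\[
d^*:=\argmin_{d\in Y}\ \frac12\norm d_{G_0}^2+\ip yd .
\]
For every $m\in\mathbb N$ one can compute $\hat d\in Y$ with $\norm{\hat d-d^*}_{G_0}\le3m^{-1/2}\norm{d^*}_{G_0}$ using at most $Cm\mu^{-\theta}$ products.
\end{lemma}

\begin{proof}
\emph{Step 1: Splitting.} Put
\[
a_j:=(1-2^{-(t-1)/2})\,K^{1-t}\,2^{j(t-1)/2}\le1,\qquad\Lambda_j:=\lceil2\gamma a_j^{-1/2}\rceil .
\]
Since $P_j^{-1}\preceq2^jP^{-1}$, summing geometric series gives
\begin{equation}\label{eq:aj}
\sum_jw_ja_jP_j^{-1}\preceq R,\qquad\sum_j\Lambda_j\le C\mu^{-\theta}.
\end{equation}
For $x=(v,p)$ we combine the equations $A_jv=d$ and $A_jp=v$ into
\[
F_j(d,x):=\begin{pmatrix}a_j(A_jv-d)-(A_jp-v)\\(A_jv-d)+(A_jp-v)\end{pmatrix}=B_j(d,x)+E_jx .
\]
Here $B_j$ is obtained from $F_j$ by replacing $A_j$ with $P_j$, and
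\[
E_j:=\begin{pmatrix}a_j&-1\\1&1\end{pmatrix}\otimes(A_j-P_j),\qquad M_j:=\begin{pmatrix}a_jP_j&0\\0&P_j\end{pmatrix}.
\]
One application of $E_j$ takes two products. The matrix $M_j^{-1/2}E_jM_j^{-1/2}$ has norm at most $(\gamma-1)\sqrt{1+1/a_j}$, and so
\begin{equation}\label{eq:E}
\ip{E_jx}x\ge0,\qquad\norm{M_j^{-1}E_jx}_{M_j}\le\Lambda_j\norm x_{M_j}.
\end{equation}
Young's inequality and $P_j\succeq I$ yield
\begin{equation}\label{eq:B}
\begin{aligned}
\ip{B_j(d,x)}x+\ip dp&=a_j\norm v_{P_j}^2-a_j\ip dv+|v|^2-\ip vp+\norm p_{P_j}^2\\
&\ge\frac12|v|^2-\frac{a_j}4\norm d_{P_j^{-1}}^2 .
\end{aligned}
\end{equation}

\emph{Step 2: The scheme.} Each index $j$ carries a vector $\xi_j\in\R^{2n}$, initially zero. For given $\xi_j$, let $d\in Y$ and $x_j=(v_j,p_j)$ solve
\begin{align}
\Big\langle Rd+\sum_jw_jp_j+y,\ d'-d\Big\rangle&\ge0\quad\text{for all }d'\in Y,\label{eq:vi}\\
B_j(d,x_j)+E_j\xi_j+\Lambda_jM_j(x_j-\xi_j)&=0\quad\text{for all }j.\label{eq:block}
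\end{align}
After multiplying \eqref{eq:block} by $w_j$, this is an affine variational inequality that is strongly monotone by \eqref{eq:aj} and \eqref{eq:B}. It has a unique solution, and finding it needs no product once the vectors $E_j\xi_j$ are known.

We let a time $\tau$ run through $[0,1)$. For each $j$ we divide $[0,1)$ into $m\Lambda_j$ equal intervals. At the end of each of them, $\xi_j$ is replaced by
\begin{equation}\label{eq:update}
\xi_j^+:=\bar x_j-\Lambda_j^{-1}M_j^{-1}E_j(\bar x_j-\xi_j),
\end{equation}
where a bar denotes the mean over that interval. At every time, $d(\tau)$ and $x_j(\tau)$ solve \eqref{eq:vi}--\eqref{eq:block} for the current vectors $\xi_j$. They are thus piecewise constant. A hat denotes the mean over $[0,1)$, and the output is $\hat d\in Y$. The scheme uses at most $4m\sum_j\Lambda_j\le Cm\mu^{-\theta}$ products.

\emph{Step 3: The error.} With $x_j^*:=(A_j^{-1}d^*,A_j^{-2}d^*)$, the choice $d=d^*$, $x_j=\xi_j=x_j^*$ solves \eqref{eq:vi}--\eqref{eq:block}. From now on $d$, $x_j$ and $\xi_j$ denote the differences from these values. The differences again satisfy \eqref{eq:block} and \eqref{eq:update}. Adding the two variational inequalities gives $\norm d_R^2+\sum_jw_j\ip{p_j}d\le0$. With \eqref{eq:aj} and \eqref{eq:B} we obtain, at every time,
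\begin{equation}\label{eq:coerc}
\norm d_R^2+\sum_jw_j|v_j|^2\le2\sum_jw_j\ip{B_j(d,x_j)}{x_j}.
\end{equation}
Fix $j$ and one of its intervals. Averaging \eqref{eq:block} and using \eqref{eq:update} shows that
\begin{equation}\label{eq:res}
F_j(\bar d,\bar x_j)=\Lambda_jM_j(\xi_j-\xi_j^+).
\end{equation}
On this interval $\xi_j$ is constant, so by \eqref{eq:block} the quantity $\ip{B_j(d,x_j)}{x_j}$ is a concave function of $x_j$ alone. By Jensen's inequality and \eqref{eq:E}, its mean is at most
\begin{align*}
\ip{B_j(\bar d,\bar x_j)}{\bar x_j}&\le\ip{F_j(\bar d,\bar x_j)}{\bar x_j}\\
&=\frac{\Lambda_j}2\Big(\norm{\xi_j}_{M_j}^2-\norm{\xi_j^+}_{M_j}^2+\norm{\xi_j^+-\bar x_j}_{M_j}^2-\norm{\xi_j-\bar x_j}_{M_j}^2\Big)\\
&\le\frac{\Lambda_j}2\Big(\norm{\xi_j}_{M_j}^2-\norm{\xi_j^+}_{M_j}^2\Big).
\end{align*}
Let $\xi_j^0=-x_j^*$ and $\xi_j^1$ be the initial and final values of $\xi_j$, and put $\Xi:=\sum_jw_j\norm{x_j^*}_{M_j}^2$. The intervals have length $1/(m\Lambda_j)$. Integrating \eqref{eq:coerc} and using convexity therefore gives
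\begin{equation}\label{eq:energy}
\norm{\hat d}_R^2+\sum_jw_j|\hat v_j|^2+\frac1m\sum_jw_j\norm{\xi_j^1}_{M_j}^2\le\frac\Xi m .
\end{equation}
Summing \eqref{eq:res} gives $F_j(\hat d,\hat x_j)=m^{-1}M_j(\xi_j^0-\xi_j^1)$. The two rows on the left add up to $(1+a_j)(A_j\hat v_j-\hat d)$. Since $A_j^{-2}\preceq A_j^{-1}\preceq P_j^{-1}$, it follows that
\[
|\hat v_j-A_j^{-1}\hat d|\le\norm{A_j\hat v_j-\hat d}_{P_j^{-1}}\le m^{-1}\norm{\xi_j^0-\xi_j^1}_{M_j}.
\]
Together with \eqref{eq:energy} this yields $\norm{\hat d}_{G_0}\le\sqrt{\Xi/m}+2\sqrt\Xi/m\le3\sqrt{\Xi/m}$. Finally,
\[
\norm{x_j^*}_{M_j}^2\le a_j\norm{d^*}_{P_j^{-1}}^2+|A_j^{-1}d^*|^2,
\]
and hence $\Xi\le\norm{d^*}_{G_0}^2$ by \eqref{eq:aj}.
\end{proof}

\subsection{The outer iteration}

\begin{theorem}[upper bound]\label{thm:upper}
Let Assumption~\ref{ass} hold, let $(A,P)$ be admissible, $|u_d|\le1$, and let $\Zad\ni0$ be closed and convex. A deterministic algorithm finds $z\in\Zad$ with $|z-\bar z|\le\varepsilon$. It uses at most $C(\mu^{-\theta}L+L^3)$ products if $s<1$, and at most $C\mu^{-1/4}L$ products if $s=1$.
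\end{theorem}

\begin{proof}
Let $G:=\mu I+P^{-t}$ if $t\le1$, and $G:=8G_0$ if $t>1$. Then
\begin{equation}\label{eq:G}
H\preceq G\preceq C_0H
\end{equation}
with $C_0=C_0(s,\gamma)\ge1$. For $t>1$ this is Lemma~\ref{lem:metric}. For $t\le1$ it follows from $A^{-1}\preceq P^{-1}\preceq\gamma A^{-1}$, because $X\mapsto X^t$ is operator monotone \cite[Theorem~V.1.9]{Bhatia}.

Put $\eta:=1/(12C_0)$ and $z_0:=0$. In step $k$ we take $y_k$ from Lemma~\ref{lem:track} and consider
\[
d_k^*:=\argmin_{d\in\Zad-z_k}\ \frac12\norm d_G^2+\ip{y_k}d .
\]
We compute $\hat d_k\in\Zad-z_k$ with $\norm{\hat d_k-d_k^*}_G\le\eta\norm{d_k^*}_G$ and set $z_{k+1}:=z_k+\hat d_k$. For $t\le1$ the matrix $G$ is known, and this needs no product. For $t>1$ it needs $C\mu^{-\theta}$ products by Lemma~\ref{lem:inner}.

Let $\rho_k:=\sqrt{C_0}\,(1-1/(2C_0))^k$. We stop as soon as $\rho_k\le\varepsilon^2$, and claim that $\norm{z_k-\bar z}_G\le\rho_k$ up to that index. For $k=0$ this is \eqref{eq:apriori}. Assume that it holds up to $k$ and that $\rho_k>\varepsilon^2$. Then Lemma~\ref{lem:track} applies with $\delta_i=3\rho_i$, and for small $\varepsilon_0$ it gives
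\[
\norm{y_k-\nabla J(z_k)}_{G^{-1}}\le3\eta\rho_k+C\varepsilon^3\le4\eta\rho_k .
\]
The points $z_k+d_k^*$ and $\bar z$ are the $G$-orthogonal projections onto $\Zad$ of $z_k-G^{-1}y_k$ and $\bar z-G^{-1}\nabla J(\bar z)$, respectively. The projection is nonexpansive, and $I-G^{-1}H$ has $G$-norm at most $1-1/C_0$. Hence
\[
\norm{z_k+d_k^*-\bar z}_G\le(1-1/C_0+4\eta)\rho_k .
\]
In particular $\norm{d_k^*}_G\le2\rho_k$, and so $\norm{z_{k+1}-\bar z}_G\le(1-1/C_0+6\eta)\rho_k=\rho_{k+1}$.

The iteration stops after at most $CL$ steps with $|z_k-\bar z|\le\varepsilon^2/\sqrt\mu\le\varepsilon$. Apart from the initial cost in Lemma~\ref{lem:track}, it uses at most $CL(\mu^{-\theta}+W)$ products. For $s>1/2$ we have $\ln^4(2/\mu)\le C\mu^{-\theta}$. Thus $W\le C(L^2+\mu^{-\theta})$ if $s<1$, and $W\le C\mu^{-1/4}$ if $s=1$.
\end{proof}

The power of $\mu$ disappears if the constraints are dropped or if \eqref{eq:adm} is strengthened.

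\begin{corollary}\label{cor:robust}
In the setting of Theorem~\ref{thm:upper}, $CL^4$ products suffice in each of the following cases:
\begin{enumerate}
\item[(i)] $\Zad=\R^n$;
\item[(ii)] $\gamma_1^{-1}P^{2s}\preceq A^{2s}\preceq\gamma_1P^{2s}$ with a known $\gamma_1$, on which $C$ may then depend.
\end{enumerate}
\end{corollary}

\begin{proof}
Only $t>1$ has to be considered. We use the same iteration with another metric, noting that $W\le CL^3$. In case (ii) we take the known matrix $G=\mu I+\gamma_1P^{-t}$. In case (i) let
\[
\psi(\lambda):=\sum_{0\le j\le\log_2K}2^{jt}\Big(1-\frac{2^j}{\lambda+2^j}\Big)^2,
\]
where only the last term is kept if $t=2$. Splitting the sum at $2^j=\lambda$ shows that $\psi(\lambda)$ is comparable to $\min\{\lambda,K\}^t$, and hence to $(\mu+\lambda^{-t})^{-1}$. So $G=C\psi(A)^{-1}$ satisfies \eqref{eq:G}. We have $\norm{d_k^*}_G\ge c|y_k|$ and $\sum_j2^{jt}\le C/\mu$. It therefore suffices to solve the $C\ln(2/\mu)$ shifted systems in $d_k^*=-G^{-1}y_k$ with relative accuracy $c\mu$. This takes $C\ln^2(2/\mu)\le CL^2$ products per step.
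\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $\Zad=[0,\infty)^n$ and $\beta:=\sqrt\gamma$. By \eqref{eq:apriori}, the finite box $[0,\mu^{-1/2}]^n$ gives the same optimal controls.

\subsection{Two auxiliary results}

An \emph{$N$-step expression} in $(A,P)$ is a matrix $Q=Q_{N+1}$ obtained from a recursion
\begin{equation}\label{eq:expr}
Q_k=\varphi_k(P)+\sum_{i<k}\psi_{ki}(P)(A-P)Q_i,\qquad k=1,\dots,N+1,
\end{equation}
with arbitrary real functions $\varphi_k$ and $\psi_{ki}$. On a direct sum it acts blockwise, with the same functions in each block. The first lemma reduces general algorithms to such expressions. It uses random rotations, as do the reductions to block Krylov methods in \cite{Chewi,DEM}, but it preserves the total number of products.

\begin{lemma}[reduction]\label{lem:red}
Let $A,P,T\in\R^{n_0\times n_0}$ with $A$ and $P$ symmetric, and let $b\in\R^{n_0}$. Put $D:=(N+1)n_0$. Let these matrices act by left multiplication on $\cH:=\R^{n_0\times5D}$, equipped with the Frobenius inner product, and set $B:=be_1^\top$. Let $\mathcal O$ be the group of orthogonal maps of $\cH$ that commute with $P$.

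Suppose that for every $U\in\mathcal O$ an algorithm, given $U^\top B$ and $N$ products with $U^\top AU$, returns $U^\top TB$ up to an error $\delta$ with probability at least $1/2$. Then $|(Q-T)b|\le\sqrt2\,\delta$ for some $N$-step expression $Q$.
\end{lemma}

\begin{proof}
The group $\mathcal O$ is the product of the orthogonal groups of the eigenspaces $\cH_j$ of $P$. Let $U$ be Haar distributed on it. Denote the queries by $x_1,\dots,x_N$ and the output by $x_{N+1}$, and put $X_k:=Ux_k$. Let $V_k$ be the smallest $P$-invariant subspace containing $B,X_1,AX_1,\dots,X_k,AX_k$.

We condition on the random choices of the algorithm, on $V_0,\dots,V_k$ and on the restriction of $U^\top$ to $V_k$. These data determine $x_{k+1}$. They do not change if $U$ is multiplied from the left by an element of $\mathcal O$ that fixes $V_k$ pointwise. The conditional law of $U$ is therefore invariant under such multiplications. Consequently the nonzero projections of $X_{k+1}$ onto the spaces $\cH_j\cap V_k^\perp$ have independent, uniformly distributed directions.

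We multiply these directions by independent $\chi$-distributed lengths. Then we add independent standard Gaussian vectors on $V_k$ and on those spaces $\cH_j\cap V_k^\perp$ where the projection vanishes. The result $Z_{k+1}$ is a standard Gaussian element of $\cH$, independent of the past. Moreover $X_{k+1}\in V_k+\chi(P)Z_{k+1}$ for some function $\chi$. By induction, $Z_1,\dots,Z_{N+1}$ are independent, and
\[
X_k=\varphi_k(P)B+\sum_{i<k}\psi_{ki}(P)(A-P)X_i+\sum_{i\le k}\chi_{ki}(P)Z_i
\]
with functions that depend on the outcome. Stack the $Z_i$ into $Z\in\R^{D\times5D}$. By linearity, $X_{N+1}=QB+YZ$ with an $N$-step expression $Q$ and a matrix $Y\in\R^{n_0\times D}$.

Write $Z=(g,Z')$, where $g$ is the first column. The diagonal entries of the projector $Z^\top(ZZ^\top)^{-1}Z$ are identically distributed and sum to $D$. Hence $g^\top(ZZ^\top)^{-1}g$ has mean $1/5$, and it is at most $1/2$ with probability at least $3/5$. In that case $gg^\top\preceq Z'Z'^\top$, so that $|Yg|\le\norm{YZ'}_F$. There is an outcome for which this holds and the algorithm succeeds. For it,
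\[
|(Q-T)b|\le|(Q-T)b+Yg|+\norm{YZ'}_F\le\sqrt2\,\norm{X_{N+1}-TB}_F\le\sqrt2\,\delta.\qedhere
\]
\end{proof}

The second lemma is the classical Bernstein--Walsh estimate, applied to a determinant. For $\Gamma>1$ we write $\varrho(\Gamma):=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$.

\begin{lemma}\label{lem:cheb}
For $\Gamma>1$ and $N\in\mathbb N$ there are nodes $\zeta_0,\dots,\zeta_N\in[1,\Gamma]$ and positive weights $\omega_i$ with sum $1$ that have the following property. If $E$ is a real $m\times m$ matrix polynomial with $E(0)=I$, $\deg E\le N$ and $\deg\det E\le N$, then
\[
\Big(\frac1m\sum_i\omega_i\norm{E(\zeta_i)}_F^2\Big)^{1/2}\ge\varrho(\Gamma)^{N/m}.
\]
\end{lemma}

\begin{proof}
The map $\zeta(x):=\frac{\Gamma+1}2-\frac{\Gamma-1}4(x+1/x)$ sends the unit circle onto $[1,\Gamma]$ and the point $\varrho=\varrho(\Gamma)$ to $0$. Let $\omega$ be the image under $\zeta$ of the Poisson measure of the unit disc at $\varrho$. The function $x^N\det E(\zeta(x))$ is a polynomial with the value $\varrho^N$ at $\varrho$. Every positive power of its modulus is subharmonic. With the inequality of arithmetic and geometric means for the singular values, we get
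\[
\varrho^{2N/m}\le\int|\det E|^{2/m}\,d\omega\le\frac1m\int\norm E_F^2\,d\omega .
\]
The last integrand has degree at most $2N$. So we may take the Gauss rule of $\omega$ with $N+1$ nodes.
\end{proof}

\subsection{Dependence on the regularization parameter}

Condition \eqref{eq:adm} fixes the low and high eigenspaces of $A$ only up to an angle of order $K^{-1/2}$. We use the constraints to confine the control to the high eigenspace of $P$. On that space the unknown angles produce a Hessian with condition number of order $K^{2s-1}$. Hard instances built from two interlacing subspaces also occur in distributed and finite-sum optimization \cite{AS,WS}.

\begin{theorem}[no robustness for $s>1/2$]\label{thm:mu}
Let Assumption~\ref{ass} hold with $s>1/2$, and let $\mu\le\mu_0$ for a sufficiently small $\mu_0=\mu_0(s,\gamma)$. An algorithm that solves all admissible instances with $\Zad=[0,\infty)^n$ and $\norm A\le K$ needs at least $c\mu^{-\theta}L$ products. The same holds if each query returns $f(A)v$ for a vector $v$ and a real function $f$ chosen by the algorithm.
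\end{theorem}

\begin{proof}
Let the algorithm use $N$ products. We may assume $N\le\mu^{-\theta}L$.

\emph{Step 1: A two-dimensional family.} For $0\le u\le1$ let
\[
P_0:=\diag(1,K/\beta),\qquad A(u):=KI-(K-\beta)ww^\top,\qquad w:=(\sqrt{1-u},\sqrt u)^\top .
\]
Then $A(u)$ has the eigenvalues $\beta$ and $K$, and $A(0)=\beta P_0$. Put $c_1:=(1-1/\beta)/2$ and assume $u\le c_1^2/K$. The entries of $A(0)^{-1/2}(A(u)-A(0))A(0)^{-1/2}$ are bounded in modulus by $Ku$, $\sqrt{Ku}$ and $u$, hence by $c_1$. This matrix thus has norm at most $1-1/\beta$, and $(A(u),P_0)$ is admissible.

Let $\rho:=(K/\beta)^s$. Then $A(u)^{-s}=\sqrt\mu\,(I+(\rho-1)ww^\top)$. For the desired state $e_2$, the best control in $\operatorname{span}\{e_2\}$ is $\Phi(u)e_2$, where
\begin{equation}\label{eq:Phi}
\Phi(u):=\frac{1+(\rho-1)u}{2\sqrt\mu\,\zeta},\qquad\zeta:=1+\frac{\rho^2-1}2\,u .
\end{equation}
Note that $0<\Phi(u)\le\Phi(0)$. As $u$ ranges over $[0,c_1^2/K]$, the variable $\zeta$ ranges over an interval $[1,\Gamma]$ with $c\mu^{-2\theta}\le\Gamma\le C\mu^{-2\theta}$. We choose $\mu_0$ so that $\rho\ge3$ and $\Gamma\ge4$.

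Take the nodes and weights of Lemma~\ref{lem:cheb} for $\Gamma$ and $N+1$, and let $u_i$ correspond to $\zeta_i$. We define
\[
A:=\bigoplus_iA(u_i),\qquad P:=\bigoplus_iP_0,\qquad T:=\bigoplus_i\Phi(u_i)I,\qquad b:=\bigoplus_i\sqrt{\omega_i}\,e_2 .
\]

\emph{Step 2: The control problem.} Let $\cH$, $B$ and $\mathcal O$ be as in Lemma~\ref{lem:red}. The eigenspaces $\cH_1$ and $\cH_2$ of $P$ for the eigenvalues $1$ and $K/\beta$ have the same dimension $n_1-1\le C(N+1)^3$. Let $e:=n_1^{-1/2}(1,\dots,1)^\top\in\R^{n_1}$, and identify each eigenspace isometrically with $e^\perp$. Then
\[
\R^{n_1}\times\R^{n_1}=\operatorname{span}\{(e,0),(0,e)\}\oplus\cH .
\]
For $U\in\mathcal O$ and $\eta:=1/(2\sqrt{n_1})$ consider the admissible instance
\[
\hat A:=A(0)\oplus U^\top AU,\qquad\hat P:=P_0\oplus P,\qquad u_d:=\tfrac12(-e,e)+\eta U^\top B .
\]
Since $U$ preserves $\cH_2$, the minimizer of $J$ over the subspace $\{0\}\times\R^{n_1}$ is
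\[
z^*=\tfrac12\Phi(0)(0,e)+\eta U^\top TB .
\]
We show that $z^*=\bar z$. The last term has norm at most $\eta\Phi(0)$, and every entry of $\frac12\Phi(0)e$ equals $\eta\Phi(0)$. Hence $z^*\ge0$. The second block of $\nabla J(z^*)$ vanishes. Comparison with the zero control in the decoupled problem on $\cH$ shows that the $\cH$-component of $\hat A^{-s}z^*-u_d$ has norm at most $\eta$. The first block of $\nabla J(z^*)$ therefore differs from $\frac12\beta^{-s}e$ by a vector of norm at most $\beta^{-s}\eta$, so it is nonnegative. These are the optimality conditions for the constraint $z\ge0$.

A product with $\hat A$ needs one product with $U^\top AU$. The algorithm thus yields $U^\top TB$ up to an error $\varepsilon/\eta$. By Lemma~\ref{lem:red} there is an $N$-step expression with
\begin{equation}\label{eq:Qb}
|(Q-T)b|\le C(N+1)^{3/2}\varepsilon .
\end{equation}

\emph{Step 3: The degree bound.} Evaluate the same expression at $(A(u),P_0)$. It is a sum of terms $\Delta_0ww^\top\Delta_1\cdots ww^\top\Delta_k$ with $k\le N$ and diagonal matrices $\Delta_j$ that do not depend on $u$. Each $w^\top\Delta_jw$ is affine in $u$, and $w_2^2=u$. So the $(2,2)$ entry is a polynomial $q(u)$ of degree at most $N$. By \eqref{eq:Phi},
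\[
E:=\frac{\rho+1}{\rho-1}\,2\sqrt\mu\,\zeta\,\big(\Phi(u)-q(u)\big)
\]
is a polynomial in $\zeta$ of degree at most $N+1$, with the value $1$ at $\zeta=0$. Lemma~\ref{lem:cheb} with $m=1$ and \eqref{eq:Qb} give
\[
\varrho(\Gamma)^{N+1}\le4\sqrt\mu\,\Gamma\,|(Q-T)b|\le C\sqrt\mu\,\Gamma\,(N+1)^{3/2}\varepsilon .
\]
Since $\theta\le1/4$, we have $\sqrt\mu\,\Gamma\le C$ and $N\le\varepsilon^{-1/2}L$. The right-hand side is thus at most $C\varepsilon^{1/4}L^{3/2}\le\varepsilon^{1/5}$. With $\ln(1/\varrho(\Gamma))\le4/\sqrt\Gamma$ we obtain $N+1\ge\sqrt\Gamma L/20$, which is the first assertion.

The matrix $\hat A$ has only the eigenvalues $\beta$ and $K$. Hence $f(\hat A)v$ is a known linear combination of $v$ and $\hat Av$, and the second assertion follows.
\end{proof}

\begin{remark}
The second assertion covers exact solvers for the state equation, for all shifted systems and for the unconstrained control problem. For $s=1$ and $\varepsilon^2\le\mu\le\mu_0$, any method built from these solvers and from $P$ needs at least $c\mu^{-1/4}L$ calls in the worst case.
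\end{remark}

\subsection{Dependence on the accuracy}

The remaining term in Theorem~\ref{thm:main} is already present in the state equation.

\begin{lemma}\label{lem:state}
There are $c_2>0$ and $\ell_0$, depending only on $s$ and $\gamma$, with the following property. Let $\ell\ge\ell_0$ and $N\ge1$ be integers with $N\le c_2\ell^3$ if $s<1$, and $N\le c_2\ell$ if $s=1$. Then there are an admissible pair $(A,P)$ of size at most $C\ell^7$ and a unit vector $b$ such that every $N$-step expression satisfies $|(Q-A^{-s})b|>\delta:=e^{-23\ell}$.
\end{lemma}

\begin{proof}
For $s=1$ take Lemma~\ref{lem:cheb} for $\beta$ and $N+1$, and put $P=I$, $A=\diag(\zeta_i)$, $b=(\sqrt{\omega_i})_i$. Then $Q=q(A)$ with $\deg q\le N$. The choice $E(\zeta)=1-\zeta q(\zeta)$ gives $\beta\,|(Q-A^{-1})b|\ge\varrho(\beta)^{N+1}$, which proves the claim. From now on let $s<1$.

\emph{Step 1: A Gram matrix.} Put $m:=\ell^2$ and $\tau:=(\beta-1)/(2m)$. For $1\le j\le m$ let $p_j:=e^{j/\ell}$ and $g_j(\alpha):=\sqrt{p_j}/(p_j+\alpha)$. With $\nu$ from \eqref{eq:bala} we define
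\[
h(\alpha):=1+2\tau\sum_j\frac{p_j}{p_j+\alpha}\in[1,\beta],\qquad S:=\int_0^\infty\frac{gg^\top}h\,d\nu .
\]
Let $y:=(j-k)/\ell$. Formula \eqref{eq:bala} and a standard Fourier integral \cite[3.983]{GR} give
\[
(p_jp_k)^{s/2}\int_0^\infty g_jg_k\,d\nu=\frac{\sinh(sy/2)}{\sinh(y/2)}
=\int_\R\frac{\sin(s\pi)\,e^{\mathrm i\xi y}}{\cosh(2\pi\xi)+\cos(s\pi)}\,d\xi ,
\]
with the value $s$ for $y=0$. In the associated quadratic form we restrict the last integral to $|\xi|\le\pi\ell$, where the denominator is at most $e^{20\ell}$. Parseval's identity and $p_j\le e^\ell$ then yield
\begin{equation}\label{eq:S}
S\succeq c\,e^{-21\ell}I .
\end{equation}

\emph{Step 2: The instance.} For $\zeta\in[1,\beta]$ and a large number $\kappa$ let
\begin{gather*}
P_0:=\diag(p_1,\dots,p_m,p_1,\dots,p_m,\kappa),\qquad A_\zeta:=P_0+ww^\top,\\
w:=\Big((\sqrt{\zeta\tau p_j})_j,\ (\sqrt{\zeta\tau p_j})_j,\ \sqrt{(\zeta-1)\kappa}\Big)^\top .
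\end{gather*}
Since $1+w^\top P_0^{-1}w=\zeta\beta\le\gamma$, the pair $(A_\zeta,P_0)$ is admissible. Denote by $[X]$ the block of a matrix $X$ in rows $m+1,\dots,2m$ and columns $1,\dots,m$. By the Sherman--Morrison formula and \eqref{eq:bala},
\[
[A_\zeta^{-s}]=-\zeta\tau\int_0^\infty\frac{gg^\top}{1+w^\top(P_0+\alpha I)^{-1}w}\,d\nu .
\]
The denominator is at least $1$ and tends to $\zeta h(\alpha)$ as $\kappa\to\infty$. By dominated convergence, $[A_\zeta^{-s}]\to-\tau S$. Take the nodes and weights of Lemma~\ref{lem:cheb} for $\beta$ and $N$, and fix $\kappa$ so that $\norm{[A_{\zeta_i}^{-s}]+\tau S}_F\le\delta$ for all $i$. We set
\[
A:=\bigoplus_{i=0}^N\bigoplus_{j=1}^mA_{\zeta_i},\qquad P:=\bigoplus_{i=0}^N\bigoplus_{j=1}^mP_0,\qquad b:=\bigoplus_{i=0}^N\bigoplus_{j=1}^m\sqrt{\omega_i/m}\;e_j .
\]
Suppose that $|(Q-A^{-s})b|\le\delta$, and let $Q(\zeta)$ be the same expression in $(A_\zeta,P_0)$. Then
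\begin{equation}\label{eq:blockerr}
\Big(\frac1m\sum_i\omega_i\norm{[Q(\zeta_i)]+\tau S}_F^2\Big)^{1/2}\le2\delta .
\end{equation}

\emph{Step 3: The degree bound.} By \eqref{eq:expr}, the rows $w^\top Q_k(\zeta)$, $k\le N$, satisfy
\[
w^\top Q_k=w^\top\varphi_k(P_0)+\sum_{i<k}\Psi_{ki}(\zeta)\,w^\top Q_i,\qquad\Psi_{ki}(\zeta):=w^\top\psi_{ki}(P_0)w .
\]
The $N\times N$ matrix $\Psi(\zeta)$ is strictly lower triangular and affine in $\zeta$. Since $[\varphi_{N+1}(P_0)]=0$, it follows that
\[
[Q(\zeta)]=\zeta\tau X^\top(I-\Psi(\zeta))^{-1}Y,\qquad X_{kj}:=\sqrt{p_j}\,\psi_{N+1,k}(p_j),\quad Y_{kj}:=\sqrt{p_j}\,\varphi_k(p_j).
\]
Hence $E(\zeta):=I+(\tau S)^{-1}[Q(\zeta)]$ is a matrix polynomial of degree at most $N$ with $E(0)=I$. Because $\det(I-\Psi)=1$, Sylvester's determinant identity gives
\[
\det E(\zeta)=\det\big(I-\Psi(\zeta)+\zeta\,YS^{-1}X^\top\big),
\]
which also has degree at most $N$. Lemma~\ref{lem:cheb}, \eqref{eq:S} and \eqref{eq:blockerr} now imply
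\[
\varrho(\beta)^{N/m}\le C\ell^2e^{21\ell}\delta\le e^{-\ell}
\]
for $\ell\ge\ell_0$. Thus $N\ge\ell^3/\ln(1/\varrho(\beta))$, which is a contradiction if $c_2$ is small.
\end{proof}

\begin{theorem}\label{thm:eps}
Let Assumption~\ref{ass} hold. An algorithm that solves all admissible instances with $\Zad=[0,\infty)^n$ needs at least $cL^3$ products if $s<1$, and at least $cL$ products if $s=1$.
\end{theorem}

\begin{proof}
Put $\ell:=\lfloor L/46\rfloor$, and suppose that $N$ products suffice, where $N$ is as in Lemma~\ref{lem:state}. Take $A$, $P$ and $b$ from that lemma, and $\cH$, $B$ and $\mathcal O$ from Lemma~\ref{lem:red}. Let $n:=1+\dim\cH\le CL^{17}$ and $e:=n^{-1/2}(1,\dots,1)^\top$, and identify $\cH$ with $e^\perp\subset\R^n$. Define $\lambda_0\ge1$ by $\lambda_0^s=\mu^{-1/2}\varepsilon^{-1/3}$, and let $\eta:=1/(2\sqrt n)$. For $U\in\mathcal O$ we consider the admissible instance
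\[
\hat A:=\lambda_0(1\oplus U^\top AU),\qquad\hat P:=\lambda_0(1\oplus P),\qquad u_d:=\tfrac12e+\eta U^\top B .
\]
The unconstrained minimizer is $f(\hat A)u_d$ with $f(\lambda):=\lambda^{-s}/(\mu+\lambda^{-2s})$. The function $f$ is positive and decreasing on $[\lambda_0,\infty)$. Hence all entries of this minimizer are at least $f(\lambda_0)/(2\sqrt n)-\eta f(\lambda_0)=0$, and it equals $\bar z$. For $\lambda\ge1$ we have
\[
\big|\mu\lambda_0^sf(\lambda_0\lambda)-\lambda^{-s}\big|=\Big|\frac{\lambda^{-s}}{1+\varepsilon^{2/3}\lambda^{-2s}}-\lambda^{-s}\Big|\le\varepsilon^{2/3}.
\]
We multiply the $\cH$-component of the output by $\mu\lambda_0^s/\eta$. With probability at least $1/2$ this gives $U^\top A^{-s}B$ up to an error $3\sqrt n\,\varepsilon^{2/3}$. By Lemma~\ref{lem:red} there is an $N$-step expression with
\[
|(Q-A^{-s})b|\le3\sqrt{2n}\,\varepsilon^{2/3}\le\varepsilon^{1/2}\le e^{-23\ell},
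\]
which contradicts Lemma~\ref{lem:state}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Theorem~\ref{thm:upper}. If $s\le1/2$ or $\mu>\mu_0$, then $\mu^{-\theta}\le C$, and the lower bounds follow from Theorem~\ref{thm:eps}. Otherwise we take the larger of the bounds in Theorems~\ref{thm:mu} and~\ref{thm:eps}.
\end{proof}

\end{document}
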